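# Fairness Transferability Subject to Compound Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a population undergoes an unknown sequence of covariate shifts and label shifts, after which its features and its labels are each distributed almost as before. Is a classifier that satisfied equalized odds still almost fair? We show that it is for binary labels, but that it can become very unfair when qualification is read from a finer label, such as income. We then determine the worst case up to absolute constants in two settings. First, if the two marginals move by a total of $B$ in total variation, the confusion matrix can move by order $\min\{1,\sqrt{B\log(1+\Gamma^{1/3}B)}\}$ and no more. Here $1/\Gamma$ is the lowest odds ratio to which such shifts can drive the classifier. Second, for threshold classifiers with a monotone likelihood ratio, it suffices that the marginals move by $B$ in Kolmogorov distance, and the sharp order is then $B\log(1/B)/\log\log(1/B)$. Neither bound depends on the intermediate distributions.

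## 1 Introduction

*Compound distribution shift* occurs when a population is reweighted sometimes according to its features and sometimes according to its labels. A lender's applicant pool, for example, may be filtered by advertising that targets credit scores and also by self-selection on income. An auditor rarely sees this history. The auditor may see only the current distribution of scores and, separately, the current distribution of incomes.

Chen, Raab, Wang, and Liu [1] bound violations of group fairness under covariate shift and under label shift. They close by noting that their bounds cannot be composed without knowledge of the intermediate distributions. We ask whether that knowledge is needed: **can the net changes of the two marginals certify fairness, and by how much can composition amplify them?**

The answer depends on a detail of the experiments in [1], where qualification is obtained by thresholding income. If label shift acts on the underlying outcome, large shifts can cancel in both marginals while accumulating in the confusion matrix. Our main results determine how large this accumulation can be.

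### 1.1 Related Work

**Fairness under compound shift.** Schrouff et al. [2] document compound shifts in practice. Asiaee and Aryan [3] study group-specific shifts of a binary label, under which equalized odds is invariant. Compositions of covariate and label shifts are exactly the *factorizable joint shifts* of He et al. [4]; see Tasche [5].

**Stability of matrix scaling.** A compound shift rescales the rows and columns of the source distribution, so our question is related to the stability of entropic optimal transport [6, 7]. The closest result is due to Buet-Golfouse et al. [8, Proposition 5]. When *every* cross-ratio of the source density is at most $e^\kappa$, they prove Lipschitz stability in total variation with a constant of order $e^{2\kappa}$. Duan, Lyu, and Powell [9, Theorem 2.2] prove a square-root bound for bounded costs.

For compound shifts, we lower the constant of [8] to $6\lceil e^{\kappa/6}\rceil$, prove the exponent optimal, and locate the transition to square-root behavior. Our fairness bounds need only a one-sided condition. They therefore also cover sources, such as correlated Gaussians, for which $\kappa=\infty$.

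**Borrowed tools.** Bounding an electrical flow across level sets of its potential is standard; see, for example, [10]. Differentiating along a path of marginals follows [6, 8]. We also use elementary facts about total positivity [11].

### 1.2 Our Contributions

We bound the violation of equalized odds using only the net changes of the marginals (Theorem 3.3). In particular, if no compound shift can make a policy worse than chance, the amplification is at most six (Corollary 3.4). For threshold policies, we weaken total variation to Kolmogorov distance (Theorem 4.2), which can be estimated from unlinked samples. We know of no earlier bound of this kind that is uniform over all sources with a monotone likelihood ratio. Finally, we construct shifts that match both bounds up to absolute constants (Theorems 5.1 and 5.2).

## 2 Formulation

*Appendix A lists the notation, and Appendix B contains the proofs.*

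### 2.1 Prediction and Group Fairness

An example has a feature $X\in\mathcal X$, a label $Y\in\mathcal Y$, and a group $g$ in a finite set $\mathcal G$. We work one group at a time and write $\mathcal S$ and $\mathcal T$ for the source and target laws of $(X,Y)$ in that group. A subscript $g$ is added when groups are compared.

Within a group, the policy $\pi$ accepts the features in $\mathcal X_1$ and rejects those in the complement $\mathcal X_0$. Labels in $\mathcal Y_1$ are *qualified*, and those in the complement $\mathcal Y_0$ are not. The cells of the confusion matrix are $R_{ij}=\mathcal X_i\times\mathcal Y_j$. We assume that $\mathcal Y_0$ and $\mathcal Y_1$ have positive probability under both laws, and we write $Q=\mathcal S(Y\in\mathcal Y_1)$.

Let $\beta^j=\Pr(X\in\mathcal X_1\mid Y\in\mathcal Y_j)$, so that $\beta^1$ and $\beta^0$ are the true and false positive rates. The violation of equalized odds, summed over unordered pairs of groups, is
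$$\Delta_{\sf EO}=\sum_{\{g,g'\}}\ \sum_{j\in\{0,1\}}|\beta^j_g-\beta^j_{g'}|.$$

**Definition 2.1.** The *drift* of the policy is $d=\max_{i,j}|\mathcal T(R_{ij})-\mathcal S(R_{ij})|$.

**Lemma 2.2.** For any source and target,
$$\Delta_{\sf EO}(\pi,\mathcal T)\le\Delta_{\sf EO}(\pi,\mathcal S)+(|\mathcal G|-1)\sum_g\frac{d_g}{Q_g(1-Q_g)}.$$

It therefore suffices to bound the drift. By linearity, a drift bound shared by several policies also holds for their random mixtures.

### 2.2 Bounded Compound Shift

A covariate shift multiplies the current law by a function of $x$, and a label shift multiplies it by a function of $y$. Any finite sequence of such steps has the following form.

**Definition 2.3.** $\mathcal T$ is a *compound shift* of $\mathcal S$ if $d\mathcal T/d\mathcal S=a(x)b(y)$ for measurable $a,b\ge0$.

We measure only the net changes of the marginals. With $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, let
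$$D_{\rm TV}=\mathrm{TV}(\mathcal S_X,\mathcal T_X)+\mathrm{TV}(\mathcal S_Y,\mathcal T_Y).$$
For real $X$ and $Y$, define $D_{\rm K}$ in the same way from the Kolmogorov distance, which is the largest difference between two distribution functions.

## 3 General Bounds

### 3.1 Binary Labels

We begin with an elementary case in which there is no amplification.

**Proposition 3.1.** If $\mathcal Y=\{0,1\}$, every compound shift satisfies $d\le D_{\rm TV}$.

The divergences used in [1] are the variance of $\omega=d\mathcal T_X/d\mathcal S_X$ and the change in qualification rate. Since $D_{\rm TV}\le\frac12\sqrt{\operatorname{Var}_{\mathcal S}[\omega]}+|\mathcal T(Y{=}1)-Q|$, it is enough to know them at the endpoints.

### 3.2 Arbitrary Labels

For general labels, no bound in terms of $D_{\rm TV}$ alone tends to zero with $D_{\rm TV}$ (Section 5.1). The missing parameter measures how badly compound shifts can invert the policy.

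**Definition 3.2.** The *inversion factor* $\Gamma(\pi,\mathcal S)$ is the least $\Gamma\ge1$ such that every compound shift $\mathcal T$ of $\mathcal S$ satisfies
$$\mathcal T(R_{01})\,\mathcal T(R_{10})\le\Gamma\,\mathcal T(R_{00})\,\mathcal T(R_{11}).$$
It is infinite if there is no such number. Let $\Gamma^*(\mathcal S)$ be its supremum over all choices of $\mathcal X_1$ and $\mathcal Y_1$.

If $\mathcal S$ has a density $p$ with respect to a product measure, integration shows that it suffices to check
$$p(x,y')\,p(x',y)\le\Gamma\,p(x,y)\,p(x',y')\qquad\text{for }(x,y')\in R_{01},\ (x',y)\in R_{10}.\tag{1}$$
In particular, $\Gamma^*\le e^\kappa$ in the setting of [8].

**Theorem 3.3.** Let $\Gamma=\Gamma(\pi,\mathcal S)<\infty$ and $B>0$. Let $N=N(\Gamma,B)$ be the least integer $n\ge1$ with
$$n^6\max\{1,\ e^{n^2B/2}-1\}\ge\Gamma.$$
Every compound shift with $D_{\rm TV}\le B$ satisfies
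$$d\le6NB\le6\lceil\Gamma^{1/6}\rceil B.$$
With $\Gamma^*$ in place of $\Gamma$, the same bounds hold for $\mathrm{TV}(\mathcal S,\mathcal T)$.

To interpret the bound, put $z=n^2B$. The condition becomes $z\max\{1,e^{z/2}-1\}^{1/3}\ge\Gamma^{1/3}B$. Hence, for $B\le1$ and up to absolute constants,
$$NB\asymp\sqrt{B\log(1+\Gamma^{1/3}B)}.$$
Budgets below $\Gamma^{-1/3}$ can be amplified by order $\Gamma^{1/6}$. Larger budgets follow a square-root law with a logarithmic factor.

The case $\Gamma=1$ has a direct meaning.

**Corollary 3.4.** Suppose that, in each group, no compound shift can bring the true positive rate below the false positive rate. For compound shifts with $D_{{\rm TV},g}\le B_g$,
$$\Delta_{\sf EO}(\pi,\mathcal T)\le\Delta_{\sf EO}(\pi,\mathcal S)+6(|\mathcal G|-1)\sum_g\frac{B_g}{Q_g(1-Q_g)}.$$

This has the Lipschitz form considered in [1], and it holds for any number of intermediate shifts of any size.

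## 4 Threshold Policies

Small total variation between continuous distributions cannot be certified from samples without further assumptions, whereas small Kolmogorov distance can. To use the latter, we adopt the many-label form of the monotonicity condition in [1, Section 6.2].

**Assumption 4.1.** $X$ and $Y$ are real, and $\mathcal X_1$ and $\mathcal Y_1$ are upper half-lines. The source has a *monotone likelihood ratio*: for all intervals $U_0<U_1$ and $V_0<V_1$,
$$\mathcal S(U_0\times V_1)\,\mathcal S(U_1\times V_0)\le\mathcal S(U_0\times V_0)\,\mathcal S(U_1\times V_1).$$

The condition on the source holds, for example, when the score equals the outcome plus independent log-concave noise.

**Theorem 4.2.** There is an absolute constant $C$ such that, under Assumption 4.1 and for $0<B\le1/16$, every compound shift with $D_{\rm K}\le B$ satisfies
$$d\le C\,B\,\frac{\log(1/B)}{\log\log(1/B)}.$$

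The bound is uniform over both thresholds, so it controls the whole joint distribution function. It also applies to two entropic transport plans on the line that have equivalent marginals and share a regularization and a cost convex in $x-y$. The constant depends on neither the cost nor the regularization.

**Corollary 4.3.** Let $\mathcal T$ be a compound shift under Assumption 4.1. Compute $\widehat D_{\rm K}$ from $n$ independent draws from each of the four marginals, and put $B=\widehat D_{\rm K}+4\sqrt{\log(8/\alpha)/(2n)}$. With probability at least $1-\alpha$, either $B>1/16$ or the bound of Theorem 4.2 holds for all thresholds.

No target score needs to be linked to its outcome.

## 5 Comparisons to Synthetic Distribution Shifts

Both constructions use two groups with the same source and policy, so that $\Delta_{\sf EO}(\pi,\mathcal S)=0$. Only one group shifts.

### 5.1 Amplification along a Path

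Take features $0,2,\dots,4m$ and labels $1,3,\dots,4m-1$, with $\mathcal S$ uniform on the pairs satisfying $|x-y|=1$. Accept $x\equiv0\pmod 4$, and call $y\equiv3\pmod 4$ qualified. Now reweight by $e^{tx}$ and then by $e^{-ty}$.

The label marginal is unchanged, and the feature marginal moves by at most $1/(4m)$. Nevertheless, the true and false positive rates move from $1/2$ to $(1\pm\tanh t)/2$. An arbitrarily small net shift can thus create a violation arbitrarily close to one. Giving small weight to the remaining pairs makes $\Gamma$ finite and matches Theorem 3.3.

**Theorem 5.1.** For all $\Gamma\ge1$ and $B>0$, there is a two-group instance with $Q=1/2$, $\Gamma^*\le\Gamma$, and $\Delta_{\sf EO}(\pi,\mathcal S)=0$, together with a compound shift satisfying $D_{\rm TV}\le B$, such that
$$\Delta_{\sf EO}(\pi,\mathcal T)\ge\tfrac1{72}\min\{1,\ N(\Gamma,B)B\}.$$

### 5.2 Amplification along a Ladder

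Kolmogorov distance permits many small changes of alternating sign. For a tridiagonal source with geometrically decreasing mass, their effects can add up at a single threshold.

**Theorem 5.2.** There is an absolute $c>0$ with the following property. For each $0<B\le1/16$, some two-group instance satisfies Assumption 4.1, $Q\in[1/2,7/8]$, and $\Delta_{\sf EO}(\pi,\mathcal S)=0$, and has a compound shift with $D_{\rm K}\le B$ and
$$\Delta_{\sf EO}(\pi,\mathcal T)\ge c\,B\,\frac{\log(1/B)}{\log\log(1/B)}.$$

By Lemma 2.2, both lower bounds also hold for the drift, with smaller constants.

## 6 Conclusion and Discussion

Equalized odds can be certified under compound shift without observing the intermediate distributions. For binary labels, composition does not amplify the net shift. For finer labels, the amplification is governed by how far the policy can be inverted. For threshold policies, passing to Kolmogorov distance costs a factor of exact order $\log(1/B)/\log\log(1/B)$.

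Our bounds are sharp over classes of sources, and a particular source may be more stable. We have not optimized the constant in Theorem 4.2, so Corollary 4.3 gives a rate and would need a better constant for numerical use. Finding the best constants, and extending Theorem 4.2 to several scores, remain open.

## References

[1] Y. Chen, R. Raab, J. Wang, Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022.

[2] J. Schrouff et al. Maintaining fairness across distribution shift: do we have viable solutions for real-world applications? arXiv:2202.01034.

[3] A. Asiaee, K. Aryan. Fairness under group-conditional prior probability shift: invariance, drift, and target-aware post-processing. arXiv:2602.05144.

[4] H. He, Y. Yang, H. Wang. Domain adaptation with factorizable joint shift. Preprint, 2022.

[5] D. Tasche. Factorizable joint shift revisited. arXiv:2601.15036.

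[6] G. Carlier, M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 2020.

[7] S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.

[8] F. Buet-Golfouse, A. Debouchage, L.-T.-N. Pham, Z. Ren, X. Wang. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944.

[9] D. Duan, H. Lyu, W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

[10] C. Florescu, R. Kyng, M. Probst Gutenberg, S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252.

[11] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[12] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

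## A Notation

| Symbol | Usage |
|---|---|
| $\mathcal S,\mathcal T$ | Source and target laws within a group |
| $R_{ij}$ | Cell with decision $i$ and qualification $j$ |
| $Q$ | Source qualification rate |
| $d$ | Largest change in a cell probability |
| $D_{\rm TV},D_{\rm K}$ | Summed changes of the two marginals |
| $\Gamma,\Gamma^*$ | Inversion factors |
| $J_X,J_Y,J_+$ | Row sums, column sums, and positive part of a matrix $J$ |
| TP2 | A nonnegative matrix whose $2\times2$ minors are nonnegative |
| $C$ | An absolute constant, which may change between lines |

## B Omitted Proofs

**Proof of Lemma 2.2.**

*Statement:* The drifts bound the increase in $\Delta_{\sf EO}$.

Put $J=\mathcal T-\mathcal S$, and let $\beta,\beta'$ be the source and target values of $\beta^j$. Then
$$\mathcal S(Y\in\mathcal Y_j)(\beta'-\beta)=(1-\beta')J(R_{1j})-\beta'J(R_{0j}).\tag{2}$$
The right side has absolute value at most $d$. The two rates therefore change by a total of at most $d/Q+d/(1-Q)$. Each group occurs in $|\mathcal G|-1$ pairs. ∎

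### B.1 Reduction to Finite Flows

**Lemma B.1.** It suffices to prove Proposition 3.1 and Theorem 3.3 for finite matrices with $a,b>0$. For Theorem 3.3, we may assume that the source satisfies (1), and that it does so for all pairs of entries in the case of $\Gamma^*$. For Theorem 4.2, it suffices to treat positive TP2 matrices with $a,b>0$ and $D_{\rm K}\le2B$.

*Proof.* As $M\to\infty$, the product $\min(a,M)\min(b,M)$ tends to $ab$ in $L^1(\mathcal S)$. For fixed $M$, approximate each factor in $L^1$ of its marginal by uniformly bounded, positive simple functions. On the line, use step functions. After normalization, this gives compound shifts that converge to $\mathcal T$ in total variation.

Aggregate each over finite partitions that refine the cells and make the two factors constant, using intervals on the line. The drifts converge to $d$, and the marginal distances are at most $B+o(1)$. This is enough because $N(\Gamma,B)$ is nonincreasing in $B$.

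To obtain (1) for the aggregated source, apply Definition 3.2 to its normalized restriction to two rows and two columns. If that restriction is zero, (1) is trivial.

Under Assumption 4.1, the aggregated source is TP2. Multiply it on both sides by the TP2 matrices $(\rho^{(i-j)^2})_{i,j}$ and normalize. The result is positive, is TP2 by the Cauchy–Binet formula, and converges to the source as $\rho\downarrow0$. ∎

A *flow* on a matrix $q\ge0$ is a matrix of the form
$$J(x,y)=q(x,y)\big(f(x)-h(y)\big).$$
Put $\Phi(J)=\frac12(\|J_X\|_1+\|J_Y\|_1)$. Taking $q=\mathcal Sb$, $f=a$, and $h=1/b$ gives $qf=\mathcal T$ and $qh=\mathcal S$. Thus $\mathcal T-\mathcal S$ is a flow with $\Phi=D_{\rm TV}$, and $q$ inherits (1).

Regard rows and columns as vertices with *potentials* $f$ and $h$, and regard entries as edges. Order all vertices by potential, breaking ties arbitrarily. A *cut* splits this order into an initial segment and a final segment $W$. Then
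$$\sum_{\text{entries crossing the cut}}|J|=\sum_{x\in W}J_X(x)-\sum_{y\in W}J_Y(y)\le\Phi(J).\tag{3}$$
The inequality holds because $(J_X,-J_Y)$ has sum zero and $\ell^1$ norm $2\Phi(J)$.

**Proof of Proposition 3.1.**

*Statement:* For binary labels, $d\le D_{\rm TV}$.

Each cell lies in one column $y$. The positive entries of that column cross the cut just above $y$, and its negative entries cross the cut just below $y$. Apply (3). ∎

### B.2 Omitted Details for Section 3.2

**Lemma B.2.** Let $J=q(f-h)$ have $\Phi(J)\le B$, where $B>0$. Let $\mathcal A,\mathcal A'$ be sets of entries such that
$$q(x,y')q(x',y)\le\Gamma q(x,y)q(x',y')\quad\text{whenever }(x,y')\in\mathcal A,\ (x',y)\in\mathcal A'.$$
Suppose that the integer $n\ge1$ satisfies one of the following:

1. $n^6\ge\Gamma$.
2. $n^6(e^{n^2B/2}-1)\ge\Gamma$, the potentials are positive, and $qf$ and $qh$ each have total mass one.

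Then $\min\{J_+(\mathcal A),J_+(\mathcal A')\}\le(6n-1)B$.

*Proof.* Suppose not. Choose $\theta>B/2$ so that both quantities are at least $4n\theta+(4n-1)B$.

*Bands.* Scan the vertices upward and divide them into consecutive *bands*. Close a band as soon as the positive entries of $\mathcal A$ with both endpoints in it carry total flow at least $\theta$.

A positive entry has a column as its lower endpoint and a row as its upper endpoint, so the last vertex of a closed band is a row. Consider the positive entries of $\mathcal A$ whose lower endpoint is in this band. Those ending before its last vertex carry less than $\theta$. The others cross the cut just below that vertex, and so carry at most $B$. Hence, if the scan closes $r$ bands, then $J_+(\mathcal A)<r(\theta+B)+\theta$. It follows that $r\ge4n$.

Do the same for $\mathcal A'$. Take the first $2n$ bands of a family whose $2n$-th band ends no later than the other's. They precede bands $2n+1,\dots,4n$ of the other family. Divide these $4n$ bands into four consecutive *zones* $Z_1,\dots,Z_4$ of $n$ bands each. We use the same letter for a band or zone and for the interval of potentials that it spans. These intervals have positive length, and those of distinct bands have disjoint interiors.

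*Cross-ratios.* For $I=[z_1,z_2]$ and $I'=[z_3,z_4]$ with $z_2<z_3$, define
$$\chi(I,I')=\frac{(z_3-z_2)(z_4-z_1)}{(z_2-z_1)(z_4-z_3)}\ \ge\ \frac{z_3-z_2}{\min(|I|,|I'|)}.$$
Direct integration gives
$$\log\Big(1+\frac1{\chi(I,I')}\Big)=\int_I\int_{I'}\frac{dz'\,dz}{(z'-z)^2}.\tag{4}$$
In particular, shrinking either interval increases $\chi$.

If $|Z_2|\le|Z_3|$, then $\chi(Z_2,Z_4)\ge1$. Otherwise $\chi(Z_1,Z_3)\ge1$.

In case 2, use the inequality $f-h\le\frac12(f+h)\log(f/h)$ for $f>h$. If the entries inside a band $I$ have mass $m_I$ under $(qf+qh)/2$, then $\log(\max I/\min I)\ge\theta/m_I$. These masses sum to at most one, so $\log(\max Z_3/\min Z_3)\ge n^2\theta$. Since $|Z_2|\le\min Z_3$, we obtain $\chi(Z_2,Z_4)\ge e^{n^2B/2}-1$.

In either case, there are zones $Z<Z'$ from different families with $n^6\chi(Z,Z')\ge\Gamma$.

*Flow between the zones.* Fix bands $I$ of $Z$ and $I'$ of $Z'$. Take positive entries $(x,y')\in\mathcal A$ and $(x',y)\in\mathcal A'$, each inside the band of its own family. Of the exchanged entries $(x,y)$ and $(x',y')$, one spans the gap between the two entries' potential intervals and the other spans their hull. Therefore
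$$|J(x,y)J(x',y')|\ge\Gamma^{-1}\chi(I,I')\,J(x,y')J(x',y).$$
Let $F_1$ be the total of $|J|$ over entries with row in $I$ and column in $I'$, and let $F_2$ be the reverse total. Summing over pairs gives $F_1F_2\ge\theta^2\chi(I,I')/\Gamma$. Thus $F_1+F_2\ge2\theta\sqrt{\chi(I,I')/\Gamma}$.

The function $\psi(L)=(e^L-1)^{-1/2}$ is decreasing and convex, and $\psi(L/n^2)\ge n\psi(L)$. By the additivity of (4) and Jensen's inequality,
$$\sum_{I,I'}\sqrt{\chi(I,I')}\ge n^3\sqrt{\chi(Z,Z')}\ge\sqrt\Gamma.$$
The entries joining $Z$ to $Z'$ therefore carry at least $2\theta>B$. They all cross a single cut, which contradicts (3). ∎

**Lemma B.3.** If the hypotheses of Lemma B.2 hold with $\mathcal A=R_{01}$ and $\mathcal A'=R_{10}$, then $|J(R_{ij})|\le6nB$ for all $i,j$.

*Proof.* Each of the quantities
$$J(R_{01})-J(R_{10}),\qquad J(R_{i0})+J(R_{i1}),\qquad J(R_{0j})+J(R_{1j})$$
is, up to sign, a sum of coordinates of $(J_X,-J_Y)$. Each is therefore at most $B$ in absolute value. It remains to bound one of $|J(R_{01})|$ and $|J(R_{10})|$ by $(6n-1)B$.

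This is immediate unless the two have the same strict sign. If both are positive, apply Lemma B.2. If both are negative, apply it to $-J^{\top}$, which is a flow on $q^\top$ with $f$ and $h$ exchanged. ∎

**Proof of Theorem 3.3 and Corollary 3.4.**

*Statement:* $d\le6N(\Gamma,B)B$ and $\mathrm{TV}(\mathcal S,\mathcal T)\le6N(\Gamma^*,B)B$.

Apply Lemma B.3 to $J=\mathcal T-\mathcal S$ with $n=N$. For total variation, apply Lemma B.2 with both sets equal to the set of all entries. The corollary follows from the case $\Gamma=1$ and Lemma 2.2. ∎

### B.3 Omitted Details for Section 4

We first express the first-order change of a cell through functions $u$ and $w$ of the feature and the label. We then bound how often these functions can oscillate on sets of appreciable mass.

Fix a positive TP2 probability matrix $p$ with rows $1,\dots,k$, columns $1,\dots,k'$, and marginals $\mu,\nu$. Let $R=\{x\le s,\ y\le t\}$, where $1\le s<k$ and $1\le t<k'$. Define
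$$K(x,y)=\frac{p(x,y)}{\mu(x)},\qquad K^*(y,x)=\frac{p(x,y)}{\nu(y)},\qquad P=KK^*,$$
$$\tau(x)=P(x,x)=\sum_y\frac{p(x,y)^2}{\mu(x)\nu(y)}.$$
All three stochastic matrices are TP2. Their rows are therefore stochastically increasing, even after conditioning on an interval. We write $\tau(A)=\sum_{x\in A}\tau(x)$.

Choose $u,w$ to minimize $\sum p(x,y)(1_R-u(x)+w(y))^2$. The normal equations are
$$u=Kw+1_{x\le s}K(x,{\le}t),\qquad w=K^*u-1_{y\le t}K^*(y,{\le}s).\tag{5}$$
By orthogonality, every flow on $p$ satisfies
$$J(R)=\sum_xu(x)J_X(x)-\sum_yw(y)J_Y(y).\tag{6}$$

Since $\sum fJ_X-\sum hJ_Y=\sum p(f-h)^2$, the kernel of the map $(f,h)\mapsto(J_X,J_Y)$ consists of the common constants. Its range is therefore the space of all pairs with equal sums. Apply (6) and Lemma B.3, with $\Gamma=n=B=1$, to the flow with $J_X=1_x-1_{x'}$ and $J_Y=0$. This gives
$$\max u-\min u\le6.\tag{7}$$

For $\lambda\in(\min u,\max u)$, a *run* is a maximal interval of rows on which $1_{u>\lambda}$ is constant. A run is *interior* if it contains neither $1$ nor $k$. Let $\Lambda(\lambda)$ be the total $\tau$-mass of the interior runs. Every integral in $\lambda$ below is over this range.

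**Lemma B.4.** $\int\Lambda(\lambda)\,d\lambda\le C$.

*Proof.* For $x>s$, (5) gives $u(x)=Pu(x)-r(x)$ with $0\le r(x)\le P(x,{\le}s)$. For $s\le z<x$, put
$$m_z(x)=\frac{\sum_{x'\le z}P(x,x')u(x')-r(x)}{P(x,{\le}z)},$$
and let $H_z$ be the convex hull of $\{m_z(x):x>z\}$. By (7), $|H_s|\le7$. For $x>z$,
$$u(x)=P(x,{\le}z)\,m_z(x)+\sum_{x'>z}P(x,x')u(x').$$
Evaluating this at the maximum and minimum of $u$ over $x>z$ shows that $u(x)\in H_z$ for all $x>z$.

For $s<z<x$, the number $m_z(x)$ is a convex combination of $u(z)$ and $m_{z-1}(x)$, both of which lie in $H_{z-1}$. The weight on $u(z)$ is
$$\frac{P(x,z)}{P(x,{\le}z)}\ge\frac{P(z,z)}{P(z,{\le}z)}\ge\tau(z).$$
Hence $H_z\subseteq\tau(z)u(z)+(1-\tau(z))H_{z-1}$. Iterating, and using $\tau\le1$ and $7e<20$, we find that for $z>s$,
$$\max_{x\ge z}u-\min_{x\ge z}u\le|H_{z-1}|\le20\,e^{-\tau((s,z])}.$$

Replacing $R$ by $\{x>s,\ y>t\}$ replaces $u$ by $u-1_{x\le s}$. Reversing both orders therefore bounds the range of $u$ on $\{x\le z\}$ by $20e^{-\tau([z,s])}$ for $z\le s$.

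The interior runs, if there are any, form an interval $[z_-,z_+]$. The level $\lambda$ lies between $u(z_+)$ and $u(z_++1)$, and also between $u(z_--1)$ and $u(z_-)$. Applying the two bounds to the parts of this interval on either side of $s$ gives
$$\Lambda(\lambda)\le\log\frac{20}{|\lambda-u(k)|}+\log\frac{20}{|\lambda-u(1)|}.$$
Integrate using (7). ∎

For an interior run $I$, let $\epsilon_I=1-\max_yK^*(y,I)$. Put $E(\lambda)=\sum_I\epsilon_I^2$, summed over the interior runs.

**Lemma B.5.** $\int E(\lambda)\,d\lambda\le8$.

*Proof.* Write $V(\phi)=\sum_i|\phi(i+1)-\phi(i)|$. Stochastic monotonicity gives $V(Kw)\le V(w)$. The two indicator terms in (5) are monotone with values in $[0,1]$. Hence $V(u)\le V(w)+1\le V(K^*u)+2$. Decomposing $u$ into level sets yields
$$\int\big[V(1_{u>\lambda})-V(K^*1_{u>\lambda})\big]\,d\lambda\le V(u)-V(K^*u)\le2.\tag{8}$$

Fix an interior run $I$. Let $a_y$ and $c_y$ be the masses of $K^*(y,\cdot)$ to its left and right. Add the endpoints $(a_0,c_0)=(1,0)$ and $(a_{k'+1},c_{k'+1})=(0,1)$. The increments $\alpha_y=a_y-a_{y+1}$ and $\gamma_y=c_{y+1}-c_y$ are nonnegative, and each sequence sums to one. The inequalities
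$$c_{y+1}(1-a_y)\ge c_y(1-a_{y+1}),\qquad a_y(1-c_{y+1})\ge a_{y+1}(1-c_y)$$
hold by TP2, and hold directly at the added endpoints. They imply $\gamma_y\ge c_y\alpha_y$ and $\alpha_y\ge a_{y+1}\gamma_y$.

Let $j$ be the last index with $a_j\ge\epsilon_I/2$. Since $a_y+c_y\ge\epsilon_I$ for all $y$, we have $c_{j+1}\ge\epsilon_I/2$. Summing separately before, at, and after $j$ gives
$$\sum_y\min(\alpha_y,\gamma_y)\ge a_jc_j+\min(\alpha_j,\gamma_j)+a_{j+1}c_{j+1}\ge a_jc_{j+1}\ge\epsilon_I^2/4.$$
Consequently $V(K^*1_I)\le\sum_y|\alpha_y-\gamma_y|\le2-\epsilon_I^2/2$.

For each of the two end runs, $V(K^*1_I)\le1$. Write $1_{u>\lambda}$ both as a sum of run indicators and as one minus the sum of the remaining run indicators. This gives
$$2V(K^*1_{u>\lambda})\le\sum_{\text{all runs}}V(K^*1_I)\le2V(1_{u>\lambda})-E(\lambda)/2.$$
The claim follows from (8). ∎

**Lemma B.6.** For $M\ge2$ and $0<\eta\le1$,
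$$\int\sum_{\text{runs }I}\min\{\eta,\mu(I)\}\,d\lambda\le C\eta\Big(M^2+\frac{\log(5/\eta)}{\log M}\Big).$$

*Proof.* Fix $\lambda$ and put $\epsilon=1/(2M)$. At most $4M^2E(\lambda)$ interior runs have $\epsilon_I>\epsilon$. List the other interior runs as $I_1<\dots<I_m$. If $m\le1$, the final display of this proof is immediate, so suppose that $m\ge2$.

Choose $y_i$ with $K^*(y_i,I_i)\ge1-\epsilon$. Stochastic monotonicity gives $y_1<\dots<y_m$. Partition the columns into $D_0=\{y<y_1\}$, $D_j=[y_j,y_{j+1})$ for $0<j<m$, and $D_m=\{y\ge y_m\}$. Put $\nu_j=\nu(D_j)$. For $1\le i<m$, let $U_i$ be the smallest interval containing $I_i\cup I_{i+1}$.

For $y\in D_i$, monotonicity gives $K^*(y,U_i)\ge1-2\epsilon\ge1/2$. For $y\le y_i$, the probability of lying to the right of $I_i$, conditional on lying in or to the right of $I_i$, is at most $\epsilon$. Indeed, this holds at $y_i$, and the conditional probability is increasing in $y$. The mirror statement holds for $y\ge y_i$. Multiplying these bounds gives
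$$K^*(y,U_i)\le\epsilon^{|i-j|-1}\qquad(y\in D_j,\ j\ne i).$$

Define $e_i=\max_j\nu_jM^{-|i-j|}$ for $0\le i\le m$, and $\bar e_i=\max(e_{i-1},e_i,e_{i+1})$ for $1\le i<m$. Then $e_i\le\bar e_i\le Me_i$. Since $M\epsilon=1/2$,
$$\mu(I_i)\le\mu(U_i)\le e_i+2e_{i-1}+2e_{i+1}\le5\bar e_i.$$

Call $i$ *steep* if $\bar e_i=Me_i$. If $i$ is not steep, the maximum defining $e_i$ is attained at $j=i$, so $e_i=\nu_i$. In that case the Cauchy–Schwarz inequality gives
$$\tau(U_i)\ge\frac{p(U_i\times D_i)^2}{\mu(U_i)\nu_i}\ge\frac{e_i}{20\bar e_i}.$$
Each row lies in at most two of the $U_i$, so $\sum_i\tau(U_i)\le2\Lambda$. There are therefore at most $40M\Lambda$ indices that are not steep, and at most $40\Lambda$ indices with $\bar e_i=e_i$.

For an integer $r\ge0$, consider the steep indices with $\bar e_i\in(M^{-r-1},M^{-r}]$. Each lies just outside a maximal interval of $\{j:e_j>M^{-r-1}\}$. Every such interval contains $0$, $m$, or an index with $\bar e_j=e_j$. Hence there are at most $80\Lambda+4$ of these steep indices for each $r$. Moreover,
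$$\sum_{r\ge0}\min\{\eta,5M^{-r}\}\le\eta\Big(3+\frac{\log(5/\eta)}{\log M}\Big).$$
Including $I_m$ and the two end runs, we obtain
$$\sum_{\text{runs}}\min\{\eta,\mu(I)\}\le\eta\Big[3+4M^2E+40M\Lambda+(80\Lambda+4)\Big(3+\frac{\log(5/\eta)}{\log M}\Big)\Big].$$
Integrate using (7) and Lemmas B.4 and B.5. ∎

**Proof of Theorem 4.2.**

*Statement:* Under Assumption 4.1, $d\le CB\log(1/B)/\log\log(1/B)$.

Use Lemma B.1. Sinkhorn's theorem [12] states that a positive matrix has a unique row and column rescaling with any prescribed positive marginals of equal total. For $\sigma\in[0,1]$, let $p_\sigma$ be the rescaling of $\mathcal S$ with the marginals of $(1-\sigma)\mathcal S+\sigma\mathcal T$. It is positive and TP2, with $p_0=\mathcal S$ and $p_1=\mathcal T$.

The differential of the map from logarithmic scalings to marginals is, up to the sign of $h$, the linear map considered after (6). It is invertible modulo constants, so $p_\sigma$ is smooth. The derivative $\dot p_\sigma$ is a flow on $p_\sigma$ with row sums $\xi=\mathcal T_X-\mathcal S_X$ and column sums $\mathcal T_Y-\mathcal S_Y$.

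Fix $0<\sigma<1$, put $\theta=\min(\sigma,1-\sigma)$, and apply the preceding lemmas to $p=p_\sigma$ and $R=R_{00}$. We have $\sum\xi=0$ and $|\xi|\le\mu/\theta$. We also have $|\xi(I)|\le4B$ for every interval $I$. Lemma B.6 with $\eta=4B\theta$ gives
$$\Big|\sum u\xi\Big|\le\int\sum_{\text{runs}}|\xi(I)|\,d\lambda\le CB\Big(M^2+\frac{\log(5/(4B\theta))}{\log M}\Big).$$
Transposition gives the same bound for the term involving $w$ in (6). Integrating over $\sigma$, with $L=\log(1/B)$, we obtain
$$|\mathcal T(R_{00})-\mathcal S(R_{00})|\le CB\,(M^2+L/\log M).$$
Choose $M=2L^{1/4}$, which makes the right side at most $CBL/\log L$. The absolute changes of the other cells exceed that of $R_{00}$ by at most $2B$. ∎

**Proof of Corollary 4.3.**

*Statement:* The empirical budget is valid with probability at least $1-\alpha$.

By [13], an empirical distribution function from $n$ independent draws has uniform error greater than $r$ with probability at most $2e^{-2nr^2}$. A union bound over the four marginals gives $D_{\rm K}\le B$ with the stated probability. ∎

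### B.4 Omitted Details for Section 5

**Proof of Theorem 5.1.**

*Statement:* A violation of at least $\min\{1,NB\}/72$ is attainable.

If $N\le9$, take $\mathcal S$ uniform on $\{0,1\}^2$ and move feature mass $\min(B,1/2)$ to the accepted value. The true positive rate rises by this amount, which suffices.

Otherwise, put $n=N-1$, $m=\lfloor n/9\rfloor\ge N/18$, and $t=\min(1,mB)$. Use the features, labels, and cells of Section 5.1. Let $W(x,y)=1$ if $|x-y|=1$, and otherwise let
$$W(x,y)=\zeta:=\frac{e^{-4mt}}{480m^3}.$$
Put $W'=We^{t(x-y)}/\cosh t$. Let $Z,Z'$ be the total masses, and set $\mathcal S=W/Z$ and $\mathcal T=W'/Z'$. Then $4m\le Z\le5m$, and reflection about $2m$ shows that $Q=1/2$. By the minimality of $N$,
$$\Gamma^*\le\zeta^{-2}\le480^2m^6e^{8m^2B}\le\tfrac12n^6e^{n^2B/2}<\Gamma.$$

Let $J^0$ equal $(x-y)\tanh t$ when $|x-y|=1$, and zero elsewhere. It agrees with $W'-W$ on the path. There are at most $6m^2$ other entries, and each has $|W'-W|\le\zeta(e^{4mt}-1)\le t/(120m^2)$. Since $J^0$ sums to zero, $|Z'-Z|\le t/20$. Therefore
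$$Z(\mathcal T-\mathcal S)=W'-W+(Z-Z')\mathcal T=J^0+J^1,\qquad\|J^1\|_1\le t/10.$$

The marginals of $J^0$ vanish except at the two end rows, where they are $\mp\tanh t$. Thus $D_{\rm TV}\le1.1t/(4m)\le B$. Also $J^0(R_{11})=-J^0(R_{01})=m\tanh t$. By (2) and $\tanh t\ge3t/4$, the true positive rate rises by at least
$$\frac{2(m\tanh t-t/10)}{5m}\ge\frac t4\ge\frac{\min\{1,NB\}}{72}.\qquad∎$$

**Proof of Theorem 5.2.**

*Statement:* The order of the bound in Theorem 4.2 is attainable.

Let $n\ge1$ be the largest integer with $(2n)^{4n}\le1/B$, so that $n\asymp\log(1/B)/\log\log(1/B)$. Put $M=4n^2$ and define
$$\phi_0=n/2,\qquad\phi_{i+1}=\phi_i+(n-i)M^{2i+1}\quad(0\le i<n).$$
Then $\phi_i\le2nM^{2i-1}$ for $i\ge1$, so $B\phi_i\le1/2$ for all $i$. For $0\le i,j\le n$, set
$$q_{ij}=\tfrac14M^{-i-j}1_{|i-j|\le1},\qquad\mathcal S_{ij}=q_{ij}\big(1-(-1)^jB\phi_j\big),\qquad\mathcal T_{ij}=q_{ij}\big(1+(-1)^iB\phi_i\big).$$
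Each of the last two matrices has mass at most $3/5$. Put its remaining mass at $(n+1,n+1)$.

The source is a rescaling of the indicator of a band followed by an isolated diagonal entry, so it is TP2. The target is a compound shift of it. Accept $X\ge1$, and call $Y\ge1$ qualified. Then $1-Q=\frac14(1+1/M)(1-B\phi_0)\in[1/8,5/16]$.

The matrix $J=\frac4B(\mathcal T-\mathcal S)$ is symmetric, with
$$J_{00}=n,\qquad J_{i,i+1}=(-1)^{i+1}(n-i),\qquad|J_{ii}|\le1/n\quad(1\le i\le n).$$
Row $0$ sums to zero, and row $i$ sums to $(-1)^i+J_{ii}$ for $1\le i\le n$. All initial partial sums of either marginal of $J$ are therefore at most $2$ in absolute value, which gives $D_{\rm K}\le B$.

Finally, row $0$, column $0$, and the whole matrix $J$ each sum to zero. The qualification rate is thus unchanged, while $J(R_{11})=J_{00}=n$. The true positive rate rises by at least $nB/4$. ∎
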